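# Dual Representation of Minimum Divergence Without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar and Agrawal (2026) derive the dual of a constrained minimum divergence in two stages: they dualize on finite supports and then pass to a limit. Their main theorem requires a compact domain and uniform regularity and convergence conditions on the finite-support duals. We show that concavity is the only one of these conditions needed for a limiting dual to exist. If the finite-support problems have concave duals of dimension $d$, then so does the original problem.

We then characterize the divergences for which the first stage is possible. They are those satisfying a mixing inequality that is strictly weaker than joint convexity. Each of them has an explicit dual, which maximizes the expected utility of a linear bet against the constraint. For these divergences we extend the explicit dual, and under an interior condition the limiting argument, to unbounded constraints on Polish spaces such as $\mathbb R^K$. Finally, we give a divergence that has the explicit dual but no concave dual of any finite dimension.

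## 1 Introduction

Let $\mathcal X$ be a Polish space, $\mathcal P(\mathcal X)$ its set of Borel probability measures, and $D$ a divergence. A *constraint* consists of a Borel function $g:\mathcal X\to\mathbb R^J$ and a closed convex set $\mathcal C\subset\mathbb R^J$ that meets $\operatorname{conv}g(\mathcal X)$. Let $\mathcal P_g$ be the set of distributions that integrate $g$, and call $Q\in\mathcal P_g$ *feasible* if $\mathbb E_Q[g]\in\mathcal C$. This paper concerns
$$I(P)\equiv I(P,g,\mathcal C)=\inf\{D(P,Q):Q\text{ feasible}\}.\tag{1}$$

The best known case is relative entropy on $[0,1]$ with a bound $m\in(0,1)$ on the mean. Honda and Takemura (2010) proved that
$$\inf\{\mathrm{KL}(P,Q):\mathbb E_Q[X]\le m\}=\sup_{0\le\lambda<1/m}\mathbb E_P[\log(1+\lambda(X-m))].\tag{2}$$
Two features make (2) useful in bandits and sequential inference. The integrand does not depend on $P$, so at an empirical distribution the objective is a sum over observations. The objective is also concave in a finite-dimensional parameter. We ask when (1) has a representation with these features.

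### 1.1 Related Work and Overview of Results

The closest work is Shekhar and Agrawal (2026), cited below as [SA], which develops the discretization method of Honda and Takemura. Its main result, Theorem 3.6, treats any lower semicontinuous (lsc) divergence on $[0,1]^K$ that obeys the data processing inequality (DPI). It supposes that the discretized problems have concave duals in a common $\mathbb R^d$. Its Assumptions 3.4 and 3.5 further require:

- compact dual domains that share an interior point and converge in Hausdorff distance;
- objectives that are uniformly bounded, Lipschitz in $x$, and equicontinuous in the dual variable on shrunken domains;
- convergence of these objectives on dense sets.

The theorem does not say which divergences have finite-support duals, and [SA] leaves noncompact domains open.

Much more is known for particular divergences. Duality for convex integral functionals goes back at least to Borwein and Lewis (1991). Léonard (2008) weakened the constraint qualification, and Csiszár and Matúš (2012) dispensed with it. For relative entropy minimized in its second argument, Degenne and Serré (2026, Theorem 4.10) give a dual formula that needs neither compactness nor a constraint qualification. Ram et al. (2026) treat relative entropy between arbitrary classes. These results use the integral form of the divergence, which is unavailable in the setting of [SA].

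Our explicit dual draws on decision theory. Friedman et al. (2007) and Nau et al. (2009) start from a utility function and derive a divergence from optimal betting. We go in the opposite direction. Lacker (2018) matches divergences that obey the DPI and are convex in their first argument with law-invariant risk measures. He also characterizes joint convexity in those terms. The device of producing a loss function by separating two convex sets of laws comes from Weber (2006).

**Overview of results.** Our standing assumption on $D$ is the one in [SA].

1. Theorem 3.1 removes all three groups of conditions listed above. Concave duals of dimension $d$ on finite supports always yield a concave dual of dimension $d$, valid for every $P$ at once.
2. Theorem 3.5 gives a necessary and sufficient condition on $D$ for duals to exist under all constraints. It also gives an explicit dual that generalizes (2) and needs no constraint qualification.
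3. Theorem 3.6 extends both results to noncompact domains and unbounded $g$, for every divergence meeting that condition. It identifies the dual value exactly, including when there is a duality gap.

**Organization.** Section 2 sets up the problem. Section 3 states the three theorems, and Section 4 applies them to specific divergences. Proofs are in the appendices.

## 2 Warmup: Duals and Minorants

**Assumption 2.1 (Divergence).** The value $D(P,Q)\in[0,\infty]$ is defined for each pair of distributions on a common Polish space, and $D(P,P)=0$. The map $D$ is jointly lsc under weak convergence. For every Markov kernel $\mathcal K$, we have $D(P\mathcal K,Q\mathcal K)\le D(P,Q)$.

This assumption is in force throughout. Appendix A shows that it is no more restrictive than Assumption 3.1 of [SA], which is stated on a cube.

Write $\mathcal C^\eta=\mathcal C+[-\eta,\eta]^J$. Given finite sets $V_k\subset\mathcal X$ and numbers $\eta_k\ge0$, the discretized problems are
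$$I_k(P)=\inf\{D(P,Q):Q\in\mathcal P(V_k),\ \mathbb E_Q[g]\in\mathcal C^{\eta_k}\},\qquad P\in\mathcal P(V_k).\tag{3}$$

**Assumption 2.2 (Compact setting).** The space $\mathcal X$ is compact metric, and $g$ is continuous with modulus $\omega_g$ in the sup norm. The kernel $\mathcal K_k$ sends each point into $V_k$ and moves it by at most $\Delta_k$. Here $\Delta_k\to0$ and $\eta_k=\omega_g(\Delta_k)$.

**Definition 2.3 (Duals).** An *additive dual* of a functional $F$ on a class of distributions is a set $\Theta$ and a function $\phi:\mathcal X\times\Theta\to(-\infty,\infty]$ such that
$$F(P)=\sup_{\theta\in\Theta}\mathbb E_P[\phi(X,\theta)]$$
for every $P$ in the class, with all expectations well defined. It is a *concave dual of dimension $d$* if $\Theta\subset\mathbb R^d$ is convex and each $\phi(x,\cdot)$ is concave.

The finite-support duals of [SA] have this form, with $\phi=\psi_k+b_k$ in their notation. They are real-valued once parameters with $b_k=-\infty$ are discarded.

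The next lemma is essentially Lemma C.1 of [SA].

**Lemma 2.4.** *Under Assumption 2.2:*

1. *$I_k(P\mathcal K_k)\le I(P)$ for every $P$.*
2. *If $P_k\in\mathcal P(V_k)$ and $P_k\Rightarrow P$ along a subsequence, then $\liminf I_k(P_k)\ge I(P)$ along it.*
3. *The infimum in (1) is attained, and $I$ is lsc.*

*In particular, $I_k(P\mathcal K_k)\to I(P)$.*

Call a continuous $\psi:\mathcal X\to\mathbb R$ a *minorant* if $\mathbb E_P[\psi]<I(P)$ for all $P$.

**Proposition 2.5.** *Under Assumption 2.2, $I$ has an additive dual on $\mathcal P(\mathcal X)$ if and only if it is convex. In that case $I(P)=\sup_\psi\mathbb E_P[\psi]$, with the supremum over all minorants. This holds whenever every $I_k$ is convex.*

So some additive dual survives the limit for soft reasons. The difficulty is to keep it concave and finite-dimensional.

## 3 The General Limiting Argument

**Theorem 3.1.** *Under Assumption 2.2, suppose that each $I_k$ has a real-valued concave dual of dimension $d$ on $\mathcal P(V_k)$. Then $I$ has a concave dual $(\Theta,\phi)$ of dimension $d$:*
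$$I(P)=\lim_{k\to\infty}I_k(P\mathcal K_k)=\sup_{\theta\in\Theta}\mathbb E_P[\phi(X,\theta)]\qquad\text{for all }P\in\mathcal P(\mathcal X).$$
*Each $\phi(\cdot,\theta)$ is lsc. It is finite at every point that is an atom of some feasible distribution.*

The given duals need not be related to each other, so their parameters need not converge. We take limits of the affine dependencies among the parameters instead. Every minorant is eventually dominated by an integrand of the $k$th dual, and so receives a position in $\mathbb R^d$. The affine dependencies among these positions form a subspace of codimension at most $d$. This bound survives the limit, however badly the positions degenerate. The quotient by the limiting subspace is the new parameter space. Details are in Appendix C.1.

**Remark 3.2.** As in the instances worked out in [SA], we take the finite-support duals to be valid on all of $\mathcal P(V_k)$. If validity at one distribution sufficed, every finite value would have a trivial dual with a constant integrand. Theorem 3.1 does not assert that $\Theta$ is compact. Nor does it assert that the given objectives converge, since an affine change of coordinates for each $k$ preserves the hypothesis and can destroy convergence.

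### 3.1 Explicit Duals for General Divergences

We next ask when finite-support duals exist. Write $P_t=(1-t)P_0+tP_1$ and $Q_s=(1-s)Q_0+sQ_1$.

**Definition 3.3 (Mixing inequality).** The divergence $D$ satisfies the *mixing inequality* if, for all $P_0,P_1,Q_0,Q_1$ on a finite alphabet and all $t\in(0,1)$,
$$\min_{s\in[0,1]}D(P_t,Q_s)\le(1-t)D(P_0,Q_0)+tD(P_1,Q_1).\tag{M}$$

Every jointly convex divergence satisfies (M), with $s=t$.

**Definition 3.4 (Utilities and bets).** A *utility* is a concave nondecreasing function $U:(-a,\infty)\to\mathbb R$, where $0<a\le\infty$. Let $\mathcal U_D$ be the set of utilities such that
$$\mathbb E_Q[Z]\le0\quad\Longrightarrow\quad\mathbb E_P[U(Z)]\le D(P,Q)$$
for all $P,Q$ on a finite alphabet and all $Z$ with values in $\operatorname{dom}U$. For $\lambda\in\mathbb R^J$, define the *bet*
$$Z_\lambda(x)=\inf_{c\in\mathcal C}\langle\lambda,c\rangle-\langle\lambda,g(x)\rangle .$$
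For $P\in\mathcal P_g$, set
$$B(P)=\sup\big\{\mathbb E_P[U(Z_\lambda)]:\ U\in\mathcal U_D,\ \lambda\in\mathbb R^J,\ Z_\lambda(\mathcal X)\subset\operatorname{dom}U\big\}.\tag{4}$$

These expectations lie in $[-\infty,\infty)$, because $U$ has an affine majorant. The class $\mathcal U_D$ acts as a conjugate of $D$. It consists of functions of one real variable and does not depend on the domain or the constraint. Formula (2) uses $U(z)=\log(1+z)$.

**Theorem 3.5.** *The following are equivalent.*

1. *On every finite alphabet, $I$ has an additive dual for every constraint.*
2. *On $[0,1]$, $I$ has an additive dual for every constraint with continuous $g$.*
3. *$D$ satisfies (M).*
4. *On every compact metric space, $I=B$ for every constraint with continuous $g$.*
5. *On finite alphabets, $D(P,\cdot)$ has convex sublevel sets. In addition, for each $m\in(0,1)$, the problem on $[0,1]$ with constraint $\mathbb E_Q[X]\le m$ has an additive dual on finitely supported distributions.*

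Thus the existence of finite-support duals of any shape forces the formula (4). By item 5, for a divergence with convex sublevel sets it is enough to check the scalar mean constraint.

The main step is to show that every minorant lies below a single function $U(Z_\lambda)$. We use (M) and the DPI to prove that a certain set of laws on the real line is convex. One separation argument then produces $U$, and a second produces $\lambda$. See Appendix C.2.

### 3.2 Beyond Compact Domains

On a noncompact domain, vanishing mass can escape to infinity and still affect the constraint. We therefore introduce
$$I^+(P)=\lim_{\eta\downarrow0}I(P,g,\mathcal C^\eta)\le I(P).$$

**Theorem 3.6.** *Let $D$ satisfy (M), and let $(g,\mathcal C)$ be any constraint on a Polish space $\mathcal X$.*

1. *$B(P)=I^+(P)$ for every $P\in\mathcal P_g$.*
2. *Let $P\in\mathcal P_g$. If $D(P,\cdot)$ is convex and $\mathcal C$ meets the interior of $\{\mathbb E_Q[g]:Q\in\mathcal P_g,\ D(P,Q)<\infty\}$, then $I^+(P)=I(P)$.*
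3. *Let $g$ be continuous, and let $\mathcal C$ meet the interior of $\operatorname{conv}g(\mathcal X)$. Suppose that $\eta_k\to0$ and $\operatorname{dist}(x,V_k)\to0$ for each $x$. If each $I_k$ has a real-valued concave dual of dimension $d$ on $\mathcal P(V_k)$, then $I^+$ has one on $\mathcal P_g$.*

For part 1, we reduce to a single scalar constraint, truncate it, and apply Theorem 3.5. The delicate point is to keep the resulting utilities from degenerating as the truncation is removed. See Appendix C.3.

**Remark 3.7.** In part 1, $I^+$ cannot be replaced by $I$. Take relative entropy on $\{-1,0,1,\dots\}$, with $g(x)=(\mathbf 1\{x>0\},x)$, $\mathcal C=\{(0,0)\}$ and $P=\delta_{-1}$. Only $\delta_0$ is feasible, so $I(P)=\infty$. The distributions $(1-\frac1n)\delta_{-1}+\frac1n\delta_{n-1}$ show that $I^+(P)=0$.

## 4 Applications

**$f$-divergences.** Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $f(0)=\lim_{u\downarrow0}f(u)$, $\tilde f(w)=wf(1/w)$ and $\Phi(r)=\inf_{w>0}(\tilde f(w)+rw)$.

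**Corollary 4.1.** *For the divergence $D_f$, any constraint, and any $P\in\mathcal P_g$,*
$$I^+(P)=\sup_{\gamma,\lambda}\Big\{\mathbb E_P[\Phi(\gamma-\langle\lambda,g\rangle)]-\gamma+\inf_{c\in\mathcal C}\langle\lambda,c\rangle\ :\ \gamma-\langle\lambda,g(x)\rangle>-f(0)\text{ for all }x\Big\}.$$
*Moreover, $I^+(P)=I(P)$ in either of two cases: $\mathcal X$ is compact and $g$ is continuous, or $f(0)<\infty$ and $\mathcal C$ meets the interior of $\operatorname{conv}g(\mathcal X)$.*

Formulas of this type are classical, and we include this one to show how (4) is evaluated. It gives the duals in Theorems 2.7 and 3.7 of [SA] without their smoothness, Lipschitz and interior conditions.

**The scope of the mixing inequality.** The next two divergences satisfy Assumption 2.1.

**Example 4.2.** (a) *Joint convexity is not necessary.* Let $D=\sqrt{1+\chi^2}-1$, and suppose $A_i=1+D(P_i,Q_i)<\infty$. By Cauchy–Schwarz,
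$$1+\chi^2(P_t,Q_s)\le\frac{(1-t)^2}{1-s}A_0^2+\frac{t^2}{s}A_1^2 .$$
Taking $s=tA_1/((1-t)A_0+tA_1)$ gives (M). Now mix, with equal weights, two pairs on disjoint alphabets whose $\chi^2$ values are $0$ and $3$. The mixture has $D=\sqrt{5/2}-1>1/2$, so $D$ is not jointly convex.

(b) *Convexity in each argument is not sufficient.* Let $D(P,Q)=\mathrm{TV}(P\otimes Q,Q\otimes P)$. Take $P_0=(1,0,0)$, $Q_0=(\frac12,\frac12,0)$ and $P_1=Q_1=(0,0,1)$. At $t=\frac12$ the right side of (M) is $\frac14$, while
$$D(P_{1/2},Q_s)=\frac{1-s}2+\frac{|3s-1|}4\ge\frac13 .$$
Hence some continuous constraint on $[0,1]$ has no additive dual.

**A divergence with no finite-dimensional dual.** Let $h_a(P,Q)=1-\int(dP)^a(dQ)^{1-a}$. For $0<a<1$ this is an $f$-divergence with values in $[0,1]$.

**Proposition 4.3.** *The divergence $D=\int_{1/3}^{2/3}h_a^2\,da$ satisfies Assumption 2.1 and (M). For the constraint $\mathbb E_Q[X]=1/2$ on $[0,1]$, the functional $I$ has no concave dual of any finite dimension.*

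By Theorem 3.1, the discretizations of this problem cannot have concave duals of bounded dimension. So Theorem 3.5 covers problems that the two-stage method of [SA] cannot reach.

## 5 Conclusion and Future Work

On compact domains, concave duals of a fixed dimension pass to the limit with no further regularity. Additive duals exist for all continuous constraints exactly when (M) holds, and they can then be written in the form (4). Under (M), both statements have versions on Polish spaces.

Several questions remain. The proof of Theorem 3.1 is not constructive, and we have not studied dual attainment. Theorem 3.6 assumes that $P$ integrates $g$. It would also be useful to read the least dimension of a concave dual directly from $\mathcal U_D$.

## References

- J. M. Borwein and A. S. Lewis. Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* 29, 1991.
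- I. Csiszár and F. Matúš. Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities. *Kybernetika* 48, 2012.
- R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
- C. Friedman, J. Huang and S. Sandow. A utility-based approach to some information measures. *Entropy* 9, 2007.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- D. Lacker. Law invariant risk measures and information divergences. *Dependence Modeling* 6, 2018.
- C. Léonard. Minimization of entropy functionals. *J. Math. Anal. Appl.* 346, 2008.
- R. Nau, V. R. Jose and R. Winkler. Duality between maximization of expected utility and minimization of relative entropy when probabilities are imprecise. *ISIPTA*, 2009.
- A. Ram, M. Larsson, J. Ruf and A. Ramdas. Strong duality for the GROW criterion. arXiv:2606.24768, 2026.
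- [SA] S. Shekhar and S. Agrawal. Dual representation of minimum divergence under integral constraints. arXiv:2603.21027, 2026.
- S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance* 16, 2006.

## A Additional Background

Besides the usual separation theorems, we use the following standard facts.

**Fact A.1 (Prokhorov; Fenchel–Moreau).** If $\mathcal X$ is compact metric, then $\mathcal P(\mathcal X)$ is weakly compact. Every convex lsc $F:\mathcal P(\mathcal X)\to[0,\infty]$ is the supremum of the maps $P\mapsto\mathbb E_P[\psi]$, with $\psi$ continuous, that lie below it.

**Fact A.2 (Lindelöf).** On a separable metric space, the supremum of a family of continuous functions equals the supremum of some countable subfamily.

**Fact A.3 (Borel maps).** Every Polish space has a Borel injection into $[0,1]^K$ with a Borel left inverse. A continuous surjection between compact metric spaces has a Borel right inverse.

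**Fact A.4 (Helly).** Finitely many convex subsets of $\mathbb R^d$ have a common point if every $d+1$ of them do.

**Extending a divergence from the cube.** Let $D_0\not\equiv\infty$ be lsc and obey the DPI on $[0,1]^K$. Constant kernels show that $D_0(P,P)=\min D_0$ for every $P$, and we subtract this constant.

On another Polish space, define $D(P,Q)=D_0(\iota P,\iota Q)$, where $\iota$ is the injection of Fact A.3 and $\iota P$ is the image measure. The left inverse lets us transport kernels to the cube, so the DPI holds.

Let $P_n\Rightarrow P$ and $Q_n\Rightarrow Q$. Choose continuous maps $\iota_j$ into the cube with $\iota_j\to\iota$ in $L^1(P+Q)$. Then
$$\liminf_nD(P_n,Q_n)\ge\liminf_nD_0(\iota_jP_n,\iota_jQ_n)\ge D_0(\iota_jP,\iota_jQ).$$
Letting $j\to\infty$ shows that $D$ is lsc.

We also use, without comment, that $D$ is unchanged when both measures are viewed on a larger space. This follows from the DPI in both directions.

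## B Deferred Proofs from Section 2

**Proof of Lemma 2.4.** If $Q$ is feasible, then $Q\mathcal K_k$ satisfies the constraint in (3). The DPI gives part 1.

For part 2, we may assume the lower limit is finite. Choose near-minimizers $Q_k$, and pass to a subsequence that realizes the lower limit and has $Q_k\Rightarrow Q$. Since $g$ is continuous, $\mathcal C$ is closed and $\eta_k\to0$, the limit $Q$ is feasible. Lower semicontinuity of $D$ gives the claim.

The same argument, applied to (1), proves part 3. The last assertion follows from $P\mathcal K_k\Rightarrow P$. ∎

**Proof of Proposition 2.5.** A supremum of affine functionals is convex. For the converse, apply Fact A.1 to $I$ and subtract small positive constants to obtain minorants. If every $I_k$ is convex, then so is the pointwise limit $I(P)=\lim_kI_k(P\mathcal K_k)$. ∎

## C Deferred Proofs from Section 3

### C.1 Proof of Theorem 3.1

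**Lemma C.1.** *Let $V$ be finite, and let $(\Theta,\phi)$ be a real-valued concave dual of $F$ on $\mathcal P(V)$. If $\psi\in\mathbb R^V$ satisfies $\mathbb E_P[\psi]<F(P)$ for all $P\in\mathcal P(V)$, then $\phi(\cdot,\theta)\ge\psi$ for some $\theta$.*

*Proof.* The set $A=\{y\in\mathbb R^V:y\le\phi(\cdot,\theta)\text{ for some }\theta\}$ is nonempty and convex. If $\psi\notin A$, there is $p\ne0$ with $\langle p,y\rangle\le\langle p,\psi\rangle$ on $A$. Since $A$ is closed under decreasing coordinates, $p\ge0$. Normalizing $p$ gives $F(p)\le\mathbb E_p[\psi]$, a contradiction. ∎

Let $\Psi$ be a nonempty set of real functions on $\mathcal X$. Let $\mathcal W$ be the set of finitely supported probability vectors on $\Psi$, and write $\psi_w=\sum_\psi w(\psi)\psi$ for $w\in\mathcal W$. The next lemma uses no topology on $\mathcal X$.

**Lemma C.2.** *Suppose each $I_k$ has a real-valued concave dual $(\Theta_k,\phi_k)$ of dimension $d$. Suppose each $\psi\in\Psi$ satisfies, for all sufficiently large $k$,*
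$$\mathbb E_P[\psi]<I_k(P)\qquad\text{for all }P\in\mathcal P(V_k).\tag{5}$$
*Then there is an affine map $T:\mathcal W\to\mathbb R^d$ with the following property. If $Tw^1=\dots=Tw^l$ and $h=\max_i\psi_{w^i}$, then there are a finite $S\subset\Psi$ and integers $k_1<k_2<\cdots$ such that*
$$\mathbb E_P\Big[h-\frac1n\sum_{\psi\in S}|\psi|\Big]\le I_{k_n}(P)\qquad\text{for all }n\text{ and all }P\in\mathcal P(V_{k_n}).\tag{6}$$

*Proof.* By Lemma C.1, for each $\psi$ and all large $k$ there is $\theta_{k,\psi}\in\Theta_k$ with $\phi_k(\cdot,\theta_{k,\psi})\ge\psi$ on $V_k$.

**Step 1: Limits of affine dependencies.** Let $E$ be the space of finitely supported real vectors on $\Psi$ with sum zero. For finite $S\subset\Psi$, let $E_S$ be the subspace of vectors supported on $S$, with its Euclidean structure. For large $k$, let $\Pi_{k,S}$ be the orthogonal projection of $E_S$ onto
$$L_{k,S}=\Big\{a\in E_S:\sum_\psi a(\psi)\theta_{k,\psi}=0\Big\}.$$
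Its trace is at least $\dim E_S-d$.

Fix a free ultrafilter on $\mathbb N$. Along it, $\Pi_{k,S}$ converges to an orthogonal projection with the same trace bound. The range $L_S$ of this limit therefore has codimension at most $d$ in $E_S$.

If $S\subset S'$, then $L_{k,S}\subset L_{k,S'}$. For $a\in L_S$ this gives
$$\|a-\Pi_{k,S'}a\|\le\|a-\Pi_{k,S}a\|\to0,$$
so $L_S\subset L_{S'}$. Hence $L=\bigcup_SL_S$ is a subspace of $E$. Any $d+1$ vectors in $E$ lie in a common $E_S$ and are linearly dependent modulo $L_S$. Thus $\dim E/L\le d$.

Choose a linear map $T_0:E\to\mathbb R^d$ with kernel $L$. Fix $w^0\in\mathcal W$ and set $Tw=T_0(w-w^0)$.

**Step 2: Returning to finite $k$.** Let $Tw^1=\dots=Tw^l$. Choose a finite $S$ that supports all the $w^i$ and has $w^i-w^1\in L_S$ for every $i$. Let $u$ be uniform on $S$, put $t=1/(2n)$, and define
$$w^i_k=(1-t)\big(w^1+\Pi_{k,S}(w^i-w^1)\big)+tu .$$
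These vectors have sum one. Along the ultrafilter they converge to $(1-t)w^i+tu$, which is positive on $S$. So for arbitrarily large $k$, each $w^i_k$ is a probability vector whose coordinates are within $1/n$ of those of $w^i$.

By the definition of $L_{k,S}$, the barycenter $\theta=\sum_\psi w_k^i(\psi)\theta_{k,\psi}\in\Theta_k$ does not depend on $i$. Concavity gives, on $V_k$ and for every $i$,
$$\phi_k(\cdot,\theta)\ge\psi_{w^i_k}\ge\psi_{w^i}-\frac1n\sum_{\psi\in S}|\psi| .$$
Taking the maximum over $i$ and integrating proves (6). ∎

Given this map $T$, define
$$\Theta=T(\mathcal W),\qquad\phi(x,\theta)=\sup\{\psi_w(x):Tw=\theta\}.\tag{7}$$
The set $\Theta$ is convex and each $\phi(x,\cdot)$ is concave. Every $\psi\in\Psi$ lies below some $\phi(\cdot,\theta)$. If the members of $\Psi$ are continuous, each $\phi(\cdot,\theta)$ is lsc.

**Completing the proof.** Let $\Psi$ be the set of all minorants. Suppose (5) failed for some $\psi\in\Psi$ and infinitely many $k$. The offending distributions would have a weak limit point $P$. Lemma 2.4 would then give $\mathbb E_P[\psi]\ge I(P)$, which is impossible. So Lemma C.2 applies, and we define $(\Theta,\phi)$ by (7).

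Each $I_k$ is convex, so Proposition 2.5 gives $\sup_\theta\mathbb E_P[\phi(X,\theta)]\ge I(P)$.

For the reverse inequality, apply (6) to $P\mathcal K_{k_n}$ and let $n\to\infty$. This gives $\mathbb E_P[h]\le I(P)$. By Fact A.2, $\phi(\cdot,\theta)$ is an increasing limit of such functions $h$. Monotone convergence gives $\mathbb E_P[\phi(X,\theta)]\le I(P)$.

Finally, $\phi(\cdot,\theta)$ is bounded below, and $\mathbb E_Q[\phi(X,\theta)]\le I(Q)=0$ for feasible $Q$. So it is finite at the atoms of $Q$. ∎

### C.2 Proof of Theorem 3.5

We begin with weak duality on an arbitrary Polish space.

**Lemma C.3.** *Let $U\in\mathcal U_D$, let $z_0<0$ lie in $\operatorname{dom}U$, and let $t\in(0,1)$. Let $Z$ take values in $\operatorname{dom}U$ and be integrable under $P$ and $Q$. If $(1-t)\mathbb E_Q[Z]+tz_0<0$, then*
$$(1-t)\mathbb E_P[U(Z)]+tU(z_0)\le D(P,Q).$$
*Consequently $B\le I^+\le I$ on $\mathcal P_g$.*

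*Proof.* We may assume that $U(Z)$ is $P$-integrable. Take simple functions $Z_n\to Z$ lying between $0$ and $Z$. Consider the kernel that outputs $Z_n(x)$ with probability $1-t$ and $z_0$ otherwise. For large $n$ its output has negative mean under $Q$. Definition 3.4 and the DPI give the inequality with $Z_n$ in place of $Z$. Since $|U(Z_n)|\le|U(0)|+|U(Z)|$, we may pass to the limit.

If $\mathbb E_Q[g]\in\mathcal C^\eta$, then $\mathbb E_Q[Z_\lambda]\le\eta\|\lambda\|_1$. Letting $\eta\downarrow0$ and then $t\downarrow0$ proves $B\le I^+$. ∎

**The implication 3 ⇒ 4.** First, (M) extends to compact metric spaces. Apply it to $P_i\mathcal K_k$ and $Q_i\mathcal K_k$, bound the right side by the DPI, and use lower semicontinuity along a subsequence on which the weights $s$ converge.

The feasible set is convex, so (M) makes $I$ convex. By Proposition 2.5 and Lemma C.3, it remains to dominate a given minorant $\psi$ by some $U(Z_\lambda)$ allowed in (4).

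**Step 1: A convex set of laws.** Let $Y=\psi(\mathcal X)$ and $b=\max Y$. Adjoin an isolated point to form $Y^*=Y\sqcup\{*\}$. For $\mu\in\mathcal P(Y^*)$, let $\bar\mu$ be its mean when $*$ is given the value $b$. Call $\mu$ a *witness* for $\nu\in\mathcal P(Y)$ if $D(\mu,\nu)\le\bar\mu$. Let $\mathcal R$ be the set of $\nu$ that have a witness. We claim that $\mathcal R$ is compact and convex.

The pairs $(\mu,\nu)$ with $\mu$ a witness for $\nu$ form a compact set. Hence $\mathcal R$ is compact. Also, each $\nu\in\mathcal R$ has a witness with maximal mass at $*$, and we call this mass $e(\nu)$.

Suppose $e(\nu)=1$ for some $\nu$. The kernel that fixes $*$ and sends every point of $Y$ to $\nu'$ shows that $\delta_*$ is a witness for any $\nu'$. Then $\mathcal R=\mathcal P(Y)$, and the claim holds.

Otherwise $e<1$ on $\mathcal R$. Take distinct $\nu_0,\nu_1\in\mathcal R$ with maximal witnesses $\mu_0,\mu_1$. Place $(\mu_i,\nu_i)$ on the copy $Y^*\times\{i\}$ and apply (M) with $t=\frac12$. For some $s\in[0,1]$,
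$$D\big(\tfrac12\mu_0\oplus\tfrac12\mu_1,\ (1-s)\nu_0\oplus s\nu_1\big)\le\tfrac12(\bar\mu_0+\bar\mu_1).$$
If $s=0$, collapse the copy labeled $1$ to the point $*$. The DPI gives
$$D\big(\tfrac12\mu_0+\tfrac12\delta_*,\ \nu_0\big)\le\tfrac12(\bar\mu_0+b).$$
This is a witness for $\nu_0$ with mass $(1+e(\nu_0))/2>e(\nu_0)$ at $*$, a contradiction. Likewise $s\ne1$.

Forgetting the label now shows that $(1-s)\nu_0+s\nu_1\in\mathcal R$, with $0<s<1$. A closed set that meets the open segment between any two of its distinct points is convex. This proves the claim.

**Step 2: Separation from the feasible laws.** Let $Q$ be feasible, and let $\nu$ be the law of $\psi$ under $Q$. Take a kernel $\kappa$ from $Y$ to $\mathcal X$ with $\nu\kappa=Q$ and with $\kappa(\cdot\mid y)$ carried by $\psi^{-1}(y)$ for every $y$. A regular conditional distribution, modified on a null set using Fact A.3, has these properties. For every $\mu\in\mathcal P(Y)$,
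$$\bar\mu=\mathbb E_{\mu\kappa}[\psi]<I(\mu\kappa)\le D(\mu\kappa,Q)\le D(\mu,\nu).$$
Sending $*$ to $b$ turns any witness into one carried by $Y$. Hence $\nu\notin\mathcal R$.

The laws of $\psi$ under feasible distributions form a compact convex set. By strict separation, there is a continuous $\ell:Y\to\mathbb R$ with
$$\int\ell\,d\nu>0\ \text{ for }\nu\in\mathcal R,\qquad\mathbb E_Q[\ell(\psi)]<0\ \text{ for feasible }Q.\tag{8}$$
If $\mathcal R$ is empty, take $\ell=-1$. A feasible $Q$ exists, so $\min\ell<0$.

**Step 3: The bet.** The compact convex set $\{(\mathbb E_Q[g],\mathbb E_Q[\ell(\psi)]):Q\in\mathcal P(\mathcal X)\}$ is disjoint from $\mathcal C\times[0,\infty)$. So there are $\lambda$, $\alpha\ge0$ and $\delta>0$ with
$$\langle\lambda,g(x)\rangle+\alpha\,\ell(\psi(x))+\delta\le\inf_{c\in\mathcal C}\langle\lambda,c\rangle\qquad\text{for all }x.$$
Since $\ell$ is bounded, we may make $\alpha$ positive at the cost of halving $\delta$. After replacing $\lambda$ by $\lambda/\alpha$, we have $\ell(\psi(x))<Z_\lambda(x)$ for all $x$.

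**Step 4: The utility.** For $z>\min\ell$, define
$$U(z)=\max\Big\{\bar\nu:\nu\in\mathcal P(Y),\ \int\ell\,d\nu\le z\Big\}.$$
This is a utility, and its domain contains $Z_\lambda(\mathcal X)$. Taking $\nu=\delta_{\psi(x)}$ gives $U(Z_\lambda(x))\ge\psi(x)$.

To see that $U\in\mathcal U_D$, take $P,Q,Z$ on a finite alphabet with $\mathbb E_Q[Z]\le0$. Let $\mathcal K$ send each letter $v$ to a maximizer in the definition of $U(Z(v))$. Then $\int\ell\,d(Q\mathcal K)\le0$, so $Q\mathcal K\notin\mathcal R$ by (8). Therefore
$$\mathbb E_P[U(Z)]=\overline{P\mathcal K}<D(P\mathcal K,Q\mathcal K)\le D(P,Q).$$
This proves 3 ⇒ 4.

**The implications 4 ⇒ 2 ⇒ 1 ⇒ 3.** The first is immediate.

For the second, the one-letter case is trivial, so place the alphabet $V$ in $[0,1]$ with $0,1\in V$. Extend $g$ by linear interpolation. Mean-preserving rounding to the two neighboring points of $V$ fixes distributions on $V$ and preserves expectations of $g$. By the DPI, the problems on $V$ and on $[0,1]$ agree on $\mathcal P(V)$.

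For the third, let $g(v)$ be the $v$th unit vector of $\mathbb R^V$, and let $\mathcal C$ be the segment joining $Q_0$ and $Q_1$. Then $I(P)=\min_sD(P,Q_s)$, and convexity of $I$ gives (M).

**The implications 4 ⇒ 5 ⇒ 3.** Apply item 4 with the same $g$ and with $\mathcal C=\{Q\}$. Together with Definition 3.4, it gives
$$D(P,Q)=\sup\{\mathbb E_P[U(Z)]:U\in\mathcal U_D,\ Z(V)\subset\operatorname{dom}U,\ \mathbb E_Q[Z]\le0\}.$$
If $\mathbb E_{Q_s}[Z]\le0$, then $\mathbb E_{Q_i}[Z]\le0$ for some $i$. Hence
$$D(P,Q_s)\le\max\{D(P,Q_0),D(P,Q_1)\}.\tag{9}$$
The rest of item 5 is a special case of item 4.

Now assume item 5. Suppose (M) fails on an alphabet $V$, with right side $r$. The set $\mathcal B=\{Q:D(P_t,Q)\le r\}$ is nonempty, compact, convex, and disjoint from the segment $\{Q_s\}$. By separation and rescaling, there are $Z:V\to[0,1]$ with $\min Z=0$ and $m\in(0,1)$ such that
$$\mathbb E_{Q_i}[Z]<m<\mathbb E_Q[Z]\qquad\text{for }i=0,1\text{ and }Q\in\mathcal B.$$
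At the law of $Z$ under $P_i$, the scalar problem has value at most $D(P_i,Q_i)$. Let $\mu$ be the law of $Z$ under $P_t$. By convexity and attainment, some $\nu\in\mathcal P([0,1])$ has mean at most $m$ and satisfies $D(\mu,\nu)\le r$.

Send each atom $y$ of $\mu$ to $P_t(\cdot\mid Z=y)$, and every other point to a zero of $Z$. This kernel maps $\mu$ to $P_t$. It maps $\nu$ to some $Q\in\mathcal B$ with $\mathbb E_Q[Z]\le m$, a contradiction. ∎

### C.3 Proof of Theorem 3.6

We write $\bar\nu$ for the mean of a law on the line. Every $U\in\mathcal U_D$ has $U(0)\le0$, as a one-letter alphabet shows.

**Lemma C.4.** *Assume (M). Let $\Lambda$ be a compact interval, and let $\mu\in\mathcal P(\Lambda)$, $\delta\ge\min\Lambda$ and $r>0$. Suppose every $\nu\in\mathcal P(\Lambda)$ with $D(\mu,\nu)\le r$ has $\bar\nu>\delta$. Then some $U\in\mathcal U_D$ has $\Lambda-\delta\subset\operatorname{dom}U$ and $\int U(y-\delta)\,d\mu(y)\ge r$.*

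*Proof.* Take $g(y)=y$ and $\mathcal C=(-\infty,\delta]$. By attainment, $I(\mu)>r$. The real-valued bets are $\alpha(y-\delta)$ with $\alpha\ge0$, and $\alpha=0$ contributes at most $0$ to (4). Apply Theorem 3.5, and absorb $\alpha>0$ into $U$ by rescaling its argument. ∎

**Proof of part 1.** Lemma C.3 gives $B\le I^+$, and the utility $U=0$ gives $B\ge0$. So it suffices to fix $\eta>0$ and $0<r<I(P,g,\mathcal C^\eta)$, and to prove $B(P)\ge r$.

**Step 1: Reduction to one constraint.** Inequality (9) extends to $\mathcal X$. To see this, apply finite-valued Borel maps converging pointwise to the identity, and use the DPI and lower semicontinuity. Thus $\mathcal B=\{Q\in\mathcal P_g:D(P,Q)\le r\}$ is convex, and it contains $P$.

The image of $\mathcal B$ under $Q\mapsto\mathbb E_Q[g]$ misses $\mathcal C^\eta$. Separation gives $\lambda$ with $\|\lambda\|_1=1$ such that $Z=Z_\lambda$ is real-valued and $\mathbb E_Q[Z]\ge\eta$ on $\mathcal B$. Since $\mathcal C$ meets $\operatorname{conv}g(\mathcal X)$, we have $z_*=\inf Z\le0$.

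**Step 2: Truncation from above.** Choose $N>0$ with $\mathbb E_P[Z\mathbf 1_A]\le\eta/2$, where $A=\{Z>N\}$. Put $p=P(A)$ and $Y=\min(Z,N)$.

Consider the kernel that sends $x\in A$ to $P$ and $x\notin A$ to $(1-p)\delta_x+P|_A$. It maps $Q$ to
$$Q'=(1-p)Q|_{A^c}+Q(A)P|_{A^c}+P|_A .$$
In particular it fixes $P$, so it preserves $\mathcal B$. For $Q\in\mathcal B$ we get $\eta\le\mathbb E_{Q'}[Z]\le(1-p)\mathbb E_Q[Y]+\eta/2$. Hence $\mathbb E_Q[Y]\ge\eta/2$.

Let $\mu$ be the law of $Y$ under $P$, and let $\Lambda=\{y\in\mathbb R:z_*\le y\le N\}$. We claim that
$$\nu\in\mathcal P(\Lambda),\quad D(\mu,\nu)\le r\quad\Longrightarrow\quad\bar\nu\ge\eta/2.\tag{10}$$
Partition $\Lambda$ into $\Lambda\cap(-\infty,-n]$ and finitely many intervals of length at most $1/n$. Send each cell $H$ with $\mu(H)>0$ to $P(\cdot\mid Y\in H)$. Send the other cells to a point where $Y\le\max(z_*,-n)+1/n$. This kernel maps $\mu$ to $P$ and maps $\nu$ into $\mathcal B$. So
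$$\eta/2\le\int\max(y,-n)\,d\nu(y)+1/n .$$
Letting $n\to\infty$ proves (10).

If $z_*>-\infty$, Lemma C.4 with $\delta=0$ gives $U$ with $Z(\mathcal X)\subset\operatorname{dom}U$ and $\mathbb E_P[U(Z)]\ge\mathbb E_P[U(Y)]\ge r$. This finishes that case. From now on $z_*=-\infty$, and we need a utility that is finite on all of $\mathbb R$.

**Step 3: Adding a thin left tail.** For every $s>0$ there is $p(s)>0$ with the following property. If $D(\alpha,\beta)\le r$ and $\alpha(H)\le p(s)$ for an event $H$, then $\beta(H)<s$.

Indeed, otherwise the DPI and lower semicontinuity give $D(\delta_0,(1-s')\delta_0+s'\delta_1)\le r$ for some $s'\ge s$. Sending $0$ to $\mu$ and $1$ to a sufficiently negative point contradicts (10).

Choose $\epsilon\in(0,1)$ with $\epsilon(N+3)\le\eta/4$. For $i\ge1$, let $s_i=\epsilon2^{-i}$ and $p_i=\min(s_i,p(s_i))$, and pick $y_i\in(-i-1,-i]$ with $\mu(\{y_i\})=0$. Define
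$$\mu'=\Big(1-\sum_ip_i\Big)\mu+\sum_ip_i\delta_{y_i}.$$
Suppose $\nu\in\mathcal P(\Lambda)$ and $D(\mu',\nu)\le r$. Then $\nu(\{y_i\})<s_i$ for every $i$. The kernel that sends each $y_i$ to $\mu$ and fixes all other points maps $\mu'$ to $\mu$. It raises the mean of $\nu$ by at most $\sum_is_i(N+i+1)=\epsilon(N+3)$. By (10), $\bar\nu\ge\eta/4$.

**Step 4: Passing to the limit.** Let $\mu'_n$ be the image of $\mu'$ under $y\mapsto\max(y,-n)$. Consider the kernel that sends $-n$ to $\mu'(\cdot\mid(-\infty,-n])$ and fixes all other points. It maps $\mu_n'$ to $\mu'$ and does not raise means. So every $\nu$ on $[-n,N]$ with $D(\mu_n',\nu)\le r$ has $\bar\nu\ge\eta/4$.

Apply Lemma C.4 with $\delta=\eta/8$ to obtain $U_n$. Put $M_n=U_n(N)\ge r$ and $u_n=\min(U_n/M_n,1)$. Then
$$\int u_n(\max(y,-n)-\delta)\,d\mu'(y)\ge r/M_n>0.\tag{11}$$
Since $D\ge0$, we have $cu_n\in\mathcal U_D$ for $0<c\le M_n$.

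The function $u_n$ is nondecreasing and at most $1$. Hence (11) gives
$$u_n(z)\ge-\frac1{\mu'((-\infty,z+\delta])}\qquad\text{for }z\ge-n-\delta .$$
By Step 3, the denominator is positive for every $z$. So the concave functions $u_n$ are eventually defined and uniformly bounded on each bounded interval. Along a subsequence they converge pointwise to a concave nondecreasing $u:\mathbb R\to\mathbb R$, and $M_n\to M\in[r,\infty]$.

Since $u(0)\le0<1=u(N)$, the function $u$ is strictly increasing on $(-\infty,0]$, a set that $\mu'$ charges. The reverse Fatou lemma in (11) now gives
$$\int u\,d\mu'>\int u(y-\delta)\,d\mu'(y)\ge r/M,$$
with $r/\infty=0$. Hence $c=r/\int u\,d\mu'$ satisfies $0<c<M$.

The utility $U=cu$ is a pointwise limit of members of $\mathcal U_D$. It belongs to $\mathcal U_D$, because each defining inequality involves finitely many values. Finally, $\int U\,d\mu'=r$ and $U(y_i)\le0$, so $\mathbb E_P[U(Z)]\ge\int U\,d\mu\ge r$. ∎

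**Repairing the constraint.** Parts 2 and 3 use one observation. Fix $c^\circ\in\mathcal C$ and $\rho>0$. Suppose $\mathbb E_Q[g]=c+e$ with $c\in\mathcal C$ and $\|e\|_\infty\le\eta$, where $\eta>0$. If $\mathbb E_R[g]=c^\circ-\rho e/\eta$, then
$$(1-t)Q+tR\ \text{ is feasible for }t=\frac{\eta}{\eta+\rho}.\tag{12}$$
The required value of $\mathbb E_R[g]$ lies in the cube $c^\circ+[-\rho,\rho]^J$.

**Proof of part 2.** Choose $c^\circ$ and $\rho$ so that each vertex of the cube equals $\mathbb E_R[g]$ for some $R$ with $D(P,R)<\infty$. By convexity, there is $M<\infty$ such that every point of the cube is reached with $D(P,R)\le M$. Then (12) gives $I(P)\le(1-t)I(P,g,\mathcal C^\eta)+tM$. Let $\eta\downarrow0$. ∎

**Proof of part 3.** Let $\Psi$ consist of the continuous functions
$$(1-t)U(Z_\lambda)+tU(z_0)-t,$$
where $(U,\lambda)$ is allowed in (4), $z_0<0$ lies in $\operatorname{dom}U$, and $t\in(0,1)$. Lemma C.3 and $\eta_k\to0$ give (5). Define $(\Theta,\phi)$ by (7).

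By part 1, $\sup_{\psi\in\Psi}\mathbb E_P[\psi]\ge I^+(P)$. It remains to show, for fixed $\theta$, that $\varphi=\phi(\cdot,\theta)$ is finite and that $\mathbb E_P[\varphi]$ is well defined and at most $I^+(P)$.

Choose $c^\circ\in\mathcal C$, $\rho>0$ and a finite $F\subset\mathcal X$ with $c^\circ+[-2\rho,2\rho]^J\subset\operatorname{conv}g(F)$. Let $\pi_k$ be a nearest-point map onto $V_k$. For large $k$, comparing support functions shows that $c^\circ+[-\rho,\rho]^J\subset\operatorname{conv}g(\pi_kF)$. We will also use that mixing both arguments of $D$ with the same $R$ and the same weight cannot increase $D$, by the DPI.

*Finite supports.* Let $P',Q'$ be finitely supported, with $Q'$ feasible. Repair $\pi_kQ'$ by (12), using some $R_k\in\mathcal P(\pi_kF)$ and weights $t_k\to0$. Put $P_k'=(1-t_k)\pi_kP'+t_kR_k$. Then $I_k(P_k')\le D(P',Q')$. Integrals of any continuous function under $P_k'$ converge to its integral under $P'$. So (6) gives $\mathbb E_{P'}[h]\le D(P',Q')$. Taking the supremum over the functions $h$ associated with $\theta$, we get
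$$\mathbb E_{P'}[\varphi]\le D(P',Q').\tag{13}$$

*Growth.* Choose $b\ge0$ with $\varphi\ge-b$ on $F$. Repair $\delta_x$ by (12), with $\eta=1+\|g(x)-c^\circ\|_\infty$ and $R\in\mathcal P(F)$. Using the result as both $P'$ and $Q'$ in (13) gives
$$\varphi(x)\le\frac b\rho\big(1+\|g(x)-c^\circ\|_\infty\big).$$
Thus $\varphi$ is finite, and $\mathbb E_P[\varphi]\in[-\infty,\infty)$ for $P\in\mathcal P_g$.

*General supports.* We may assume that $\varphi$ is $P$-integrable. Let $Q\in\mathcal P_g$ satisfy $\mathbb E_Q[g]\in\mathcal C^\eta$. Partition $\{\|(g,\varphi)\|_\infty\le n\}$ into finitely many Borel cells on which $(g,\varphi)$ varies by at most $1/n$. Let $\sigma_n$ send each cell to one of its points, and the remainder of $\mathcal X$ to a point independent of $n$.

By dominated convergence, $\mathbb E_P[\varphi\circ\sigma_n]\to\mathbb E_P[\varphi]$, and $\mathbb E_Q[g\circ\sigma_n]\in\mathcal C^{2\eta}$ for large $n$. Repair $\sigma_nQ$ with some $R\in\mathcal P(F)$ and $t=2\eta/(2\eta+\rho)$, and mix $\sigma_nP$ in the same way. Then (13) gives
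$$(1-t)\mathbb E_P[\varphi\circ\sigma_n]-tb\le D(P,Q).$$
Let $n\to\infty$, take the infimum over $Q$, and let $\eta\downarrow0$. ∎

## D Deferred Proofs from Section 4

### D.1 Proof of Corollary 4.1

The divergence $D_f$ is jointly convex, so $I^+=B$ by Theorem 3.6. We evaluate $B$.

Since $\tilde f(w)/w\to f(0)$ as $w\to\infty$, the function $\Phi$ is finite above $-f(0)$ and equals $-\infty$ below it. Also $\Phi(r)\le r$, with equality when $-r\in\partial\tilde f(1)$. As $\Phi$ is nondecreasing, the choice $\lambda=0$ shows that the stated supremum is nonnegative.

For $\gamma>-f(0)$, let $U_\gamma(z)=\Phi(\gamma+z)-\gamma$ on $(-f(0)-\gamma,\infty)$. For $p>0$ and $q\ge0$,
$$p\,\Phi(\gamma+z)\le p\tilde f(q/p)+q(\gamma+z).$$
For letters with $p=0$, we have $0\le qf(0)+q(\gamma+z)$. Summing over the alphabet shows that $U_\gamma\in\mathcal U_D$.

Conversely, let $U\in\mathcal U_D$. Consider the convex cone of finite sums of vectors
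$$\big(q-p,\ qz,\ p\tilde f(q/p)-pU(z)\big),\qquad p,q>0,\quad z\in\operatorname{dom}U.$$
By Definition 3.4 it misses $\{0\}\times(-\infty,0]\times(-\infty,0)$. So some nonzero functional $(\gamma,\alpha,\beta)$ with $\alpha,\beta\ge0$ is nonnegative on it. If $\beta=0$, taking $p=q$ and $z<0$ gives $\alpha=0$, and then $\gamma=0$. So we may take $\beta=1$, which yields
$$U(z)\le\Phi(\gamma+\alpha z)-\gamma .$$
If $\alpha=0$, then $U\le0$. If $\alpha>0$, then $\Phi$ is finite on the open set $\gamma+\alpha\operatorname{dom}U$. That set therefore lies in $(-f(0),\infty)$, and $U(Z_\lambda)\le U_\gamma(Z_{\alpha\lambda})$.

Thus $B(P)$ is the supremum of $\mathbb E_P[\Phi(\gamma+Z_\lambda)]-\gamma$ subject to $\gamma+Z_\lambda>-f(0)$ on $\mathcal X$. The condition $\gamma>-f(0)$ is automatic, because $Z_\lambda\le0$ somewhere. Shifting $\gamma$ by $\inf_{c\in\mathcal C}\langle\lambda,c\rangle$ gives the formula.

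The compact case follows from Theorem 3.5. If $f(0)<\infty$, then $D_f(P,\epsilon P+(1-\epsilon)R)<\infty$ for all $R$ and $\epsilon\in(0,1)$. Such mixtures reach every interior point of $\operatorname{conv}g(\mathcal X)$, so part 2 of Theorem 3.6 applies. ∎

### D.2 Proof of Proposition 4.3

The DPI and joint convexity are inherited from the $h_a$. Lower semicontinuity follows from Fatou's lemma.

Suppose $I$ has a concave dual $(\Theta,\phi)$ of dimension $d$. It is real-valued, because $I\le1$. Fix $V\subset[0,1]$ with $d+2$ points, including $0$ and $1$. For $P\in\mathcal P(V)$, mean-preserving rounding shows that (1) has a minimizer in $\mathcal P(V)$.

**Step 1: A decomposition.** Let $\mathcal E\subset\mathcal P(V)$ be the compact set of distributions with at most $d+1$ atoms. Define
$$\hat I(P)=\min\Big\{\sum_iw_iI(P_i):\ P=\sum_iw_iP_i\text{ is a convex combination with }P_i\in\mathcal E\Big\}.$$
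The set $\{(P,y):P\in\mathcal E,\ I(P)\le y\le1\}$ has a compact convex hull. So the minimum exists, and $\hat I$ is convex and lsc.

Suppose $\psi\in\mathbb R^V$ satisfies $\mathbb E_P[\psi]<\hat I(P)$ on $\mathcal P(V)$. Since $\hat I\le I$ on $\mathcal E$, Lemma C.1 shows that any $d+1$ of the convex sets $\{\theta:\phi(v,\theta)\ge\psi(v)\}$ intersect. By Fact A.4 they all do, so $\mathbb E_P[\psi]\le I(P)$ on $\mathcal P(V)$. Fact A.1 now gives $\hat I\le I$ on $\mathcal P(V)$.

Take $P$ with support $V$ and mean different from $1/2$. We can write $P=\sum_iw_iP_i$ with $w_i>0$, $P_i\in\mathcal E$ and $\sum_iw_iI(P_i)\le I(P)$. Let $Q_i\in\mathcal P(V)$ be optimal for $P_i$, and put $Q=\sum_iw_iQ_i$. Then
$$I(P)\le D(P,Q)\le\int_{1/3}^{2/3}\Big(\sum_iw_ih_a(P_i,Q_i)\Big)^2da\le\sum_iw_iI(P_i)\le I(P).$$
So $Q$ is optimal for $P$. Strict convexity of the square and continuity in $a$ give $h_a(P,Q)=h_a(P_1,Q_1)$ on $[1/3,2/3]$.

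With $W(v)=Q(v)/P(v)$, we have $1-h_a(P,Q)=\sum_vP(v)W(v)^{1-a}$. The corresponding sum for $(P_1,Q_1)$ has at most $d+1$ terms. Distinct exponentials in $a$ are linearly independent, so $W$ takes at most $d+1$ distinct positive values.

**Step 2: The optimizer.** Let $Q^\circ$ be feasible with support $V$. Suppose $Q(v)=0$ for some $v$. Replacing $Q$ by $(1-\epsilon)Q+\epsilon Q^\circ$ lowers every $h_a$ by at least $P(v)(\epsilon Q^\circ(v))^{2/3}-\epsilon$. This is positive for small $\epsilon$, contradicting optimality. So $W>0$ on $V$.

The Lagrange conditions now say that
$$\int_{1/3}^{2/3}(1-a)\,h_a(P,Q)\,W(v)^{-a}\,da$$
is an affine function of $v$. Since $Q\ne P$, every $h_a(P,Q)$ is positive, so this expression is strictly decreasing in $W(v)$. Hence $W$ is constant or injective, and a constant $W$ would force $Q=P$. Thus $W$ takes $d+2$ distinct positive values, contradicting Step 1. ∎
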